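# Examples on Which Algorithm B Converges to a Non-Equilibrium Flow in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm B equilibrates a bush by scanning its nodes in descending order and shifting flow from longest used paths to shortest paths. We show that, in exact arithmetic and without tolerances, it can converge to a flow that is not a user equilibrium. We treat two variants, which recompute the path trees at every node or once per pass. Each fails from the all-or-nothing start on a single-origin network with at most seven nodes and affine costs with integer coefficients. The bush is the whole network, and the limiting relative gap can be arbitrarily close to 1. From suitable initial flows, each variant also fails on an open set of BPR instances, with one origin for the first variant and five for the second. If flows below θ are treated as zero, there are well-conditioned instances and initial flows on which the relative gap stays above 1/2 for ⌊1/(4θ)⌋ passes. In contrast, the cost scaling algorithm of Zheng and Peeta, with one added test, finishes every phase on a fixed single-origin bush with rational, increasing affine data.

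**Key words:** traffic assignment, bush, Algorithm B, jamming, cost scaling

## 1. Introduction

The user equilibrium (UE) traffic assignment problem is a convex network flow problem (Beckmann et al., 1956). Bush algorithms solve it on acyclic subnetworks, one for each origin (Bar-Gera, 2002; Dial, 2006; Nie, 2010). They alternate between equilibrating a bush and reconstructing it. In Dial's Algorithm B, equilibration consists of Newton steps between longest used paths and shortest paths; see Boyles et al. (2025) for a textbook account.

Zheng and Peeta (2014) proposed a cost scaling version, ε-BA, that selects paired alternative segments (PAS) by their mean cost. They regard equilibration as the easy half of a bush algorithm and reconstruction as the threat to convergence. Two of their observations motivate this paper. On the Chicago Regional network, Algorithm B used about 42 times as many flow operations as ε-BA. It was also very sensitive to the threshold below which flows count as zero. We ask how large the advantage of cost scaling can be, and how strongly Algorithm B can depend on that threshold.

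The failure we exhibit is a form of jamming, in which a feasible direction method takes summable steps and stops short of the optimum (Wolfe, 1972). The classical network examples concern augmenting paths and need irrational data (Ford and Fulkerson, 1962; Zwick, 1995). Truncated steps are also a known difficulty for pairwise Frank–Wolfe methods (Lacoste-Julien and Jaggi, 2015; Garber and Meshi, 2016). In traffic assignment, Bar-Gera (2010) recognized that a useful PAS needs enough flow on its long segment, and Xie and Xie (2016) search for such segments along arcs of maximum flow. We know of no earlier example on which Algorithm B itself converges to the wrong flow.

For the two variants defined in Section 2.2, we prove the following.

(i) Without tolerances, each can converge from the all-or-nothing flow to a flow whose total travel time is an arbitrarily large multiple of the UE value. One origin and integer affine data suffice (Theorem 1).

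(ii) From suitable initial flows, each fails on an open set of affine instances and on an open set of BPR instances. Our open sets for the once-per-pass variant use five origins (Theorem 2).

(iii) With a flow threshold θ, each can need Ω(1/θ) passes, from a suitable initial flow, to reach relative gap 1/2 (Theorem 3).

(iv) ε-BA, with a test that enforces its selection principle at every flow operation, solves the instances of (i) to any accuracy in finitely many operations (Proposition 1). Its advantage over Algorithm B therefore has no finite bound.

Section 2 defines the algorithms. Section 3 gives the two basic examples, and Section 4 studies perturbations. Section 5 treats thresholds and cost scaling. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

All networks $G=(N,A)$ in this paper are acyclic. Parallel arcs are allowed and can be removed by subdivision. Arc $e$ has flow $x_e$ and cost $c_e=c_e(x_e)$. A BPR cost has the form $t_e(1+0.15(x_e/u_e)^4)$ with $t_e,u_e>0$.

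A feasible flow is a UE if it uses only shortest routes or, equivalently, minimizes $Z=\sum_e\int_0^{x_e}c_e$. The relative gap (RG) is one minus the ratio of the demand-weighted sum of shortest distances to the total travel time. The all-or-nothing flow puts all demand on free-flow shortest routes.

The bush of an origin consists of all arcs reachable from it, so it already contains every UE route. An arc is *active* if it carries flow of that origin. Let $\mathcal T_1$ be a shortest path tree in the bush, with labels $d$. Let $\mathcal T_2$ be a longest path tree on the active arcs, with labels $D$. Ties may be broken arbitrarily.

A *potential shift* adds a constant $\varphi_j-\varphi_i$ to the cost of each arc $(i,j)$. It changes no cost difference between paths with common ends. Since $G$ is acyclic, such a shift can make all free-flow times as large as we wish.

### 2.2 Algorithm B

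**Definition 1.** (flow operation). A node $k$ reached by flow is *eligible* if $D_k>d_k$. If both trees enter $k$ by the same arc, the operation at $k$ does nothing. Otherwise, the paths of $\mathcal T_1$ and $\mathcal T_2$ from their last common node before $k$ form a PAS, with short segment $e_s$ and long segment $e_l$. Its *gap* $\Gamma$ is the current cost of $e_l$ minus that of $e_s$. The operation moves

$$\sigma=\min\left\{\frac{\max(\Gamma,0)}{\sum_{e\in e_s\cup e_l}c_e'},\ \min_{e\in e_l}x_e\right\}\tag{1}$$

from $e_l$ to $e_s$, where the second term refers to the origin's own flow. The operation is *truncated* if the second term is smaller than the first.

For affine costs, (1) is an exact line search.

**Definition 2.** (variants). A *pass* scans the nodes in descending topological order and performs one operation at each eligible node.

- **B-node** recomputes the trees and labels before each node.
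- **B-pass** computes them only at the start of the pass.

Arc costs are always current. With several origins, a *round* consists of one pass for each origin, in a fixed order.

B-pass follows the pass of Zheng and Peeta (2014, Sections 4 and 5.1) with scaling parameter $\lambda=0$.

## 3. Convergence to a non-equilibrium flow

In both examples, an arc $a$ is far too expensive. The longest route through $a$ also uses an arc with little flow, so the operation that should relieve $a$ is truncated. Other operations then refill the emptied arc and put it back on the longest route. The successive refills have a finite sum.

Throughout, $M\ge300$ is an integer and $0<s\le1$. Values $s<1$ are needed only in Section 5.

### 3.1 Trees recomputed at every node

Network $G_1(M,s)$ is given in Table 1. It has a demand of 20 from $r$ to $k$.

**Table 1.** The network $G_1(M,s)$.

| Arc | Ends | Cost | Arc | Ends | Cost |
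|---|---|---|---|---|---|
| $f$ | $(r,i)$ | $x$ | $a$ | $(j,k)$ | $Mx$ |
| $g$ | $(r,i)$ | $x+16$ | $p$ | $(i,w)$ | $(M-1)x+10$ |
| $e$ | $(r,j)$ | $x+24$ | $q$ | $(i,w)$ | $x+11$ |
| $m$ | $(i,j)$ | $6+s(x-6)$ | $b$ | $(w,k)$ | $x$ |

Let $S(y,\delta)$ be the flow with $x_a=6+y$, $x_e=\delta$, $c_f=c_g$ and $c_p=c_q$. Flow conservation gives

$$c_f=c_g=18-\delta/2,\qquad c_m=6+s(y-\delta),\qquad x_b=14-y.$$

**Lemma 1.** *Suppose that*

$$0<y\le4,\qquad \frac{sy}{s+3/2}<\delta\le\frac{sy}{s+1}.\tag{2}$$

*A pass of B-node takes $S(y,\delta)$ to $S(y',\delta')$, where*

$$y'=y-\delta,\qquad \delta'=\frac{sy'+\delta/2}{s+2},$$

*and $(y',\delta')$ again satisfies (2).*

**Proof.** *Node $k$.* The route to $j$ through $e$ exceeds those through $m$ by $(s+3/2)\delta-sy>0$. Routes through $b$ cost at most $18+25+14=57$, and routes through $a$ cost at least $M(6+y)$. Hence the long segment is $(e,a)$ and the short segment runs through $i$ and $w$.

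The slopes on this PAS sum to at most $2M+2$. Since $\delta\le y/2\le2$,

$$(2M+2)\delta\le My+4<M(6+y)-57.$$

The operation is therefore truncated. It moves $\delta$ and empties $e$. One of $f,g$, which we call $f^*$, now costs $18+\delta/2$.

*Node $w$.* The operation restores $c_p=c_q$ and changes no other arc.

*Node $j$.* The route through $e$ costs 24, and the two routes through $m$ cost $24+sy'\pm\delta/2$. By (2), $\delta\le sy'$. So $e$ is the shortest route and $(f^*,m)$ is the longest, and the Newton step is $\delta'$.

The number $\delta'$ is a proper weighted mean of $sy'/(s+3/2)$ and the larger number $\delta$. It lies strictly between them. In particular, the step is not truncated.

*Node $i$.* As $\delta'<\delta$, arc $f^*$ is still the more expensive of the pair. The operation restores $c_f=c_g$.

We have obtained $S(y',\delta')$ and the lower bound in (2). The upper bound follows from $\delta'\le3sy'/(2s+4)\le sy'/(s+1)$. □

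### 3.2 Trees computed once per pass

B-pass does not refill $e$ in the pass that empties it. We therefore use two gadgets in series, which take turns blocking.

Network $G_2(M,s)$ is given in Table 2. Its origin is $r=j_0$. The demands are 12 at $i_1$, 12 at $i_2$ and 90 at $k$.

**Table 2.** The network $G_2(M,s)$. The left half is gadget $h\in\{1,2\}$, with $(H_1,E_1)=(41,13)$ and $(H_2,E_2)=(5,1)$.

| Arc | Ends | Cost | Arc | Ends | Cost |
|---|---|---|---|---|---|
| $f_h$ | $(j_{h-1},i_h)$ | $2x$ | $a$ | $(j_2,k)$ | $Mx$ |
| $g_h$ | $(j_{h-1},i_h)$ | $2x+2$ | $p$ | $(r,w)$ | $Mx+57$ |
| $e_h$ | $(i_h,j_h)$ | $(H_h-1-s)x+E_h$ | $q$ | $(r,w)$ | $x+58$ |
| $m_h$ | $(j_{h-1},j_h)$ | $E_h+13+s(x-E_h-13)$ | $b$ | $(w,k)$ | $x$ |

Put $y=x_a-14$. The flow through $j_h$ is $y+E_h+13$, so

$$c_{m_h}=E_h+13+s(y-x_{e_h}).$$

Gadget $h$ is *loaded with $\delta$* if $x_{e_h}=\delta$ and both parallel arcs cost $13+\delta$. The routes through $e_h$ then exceed $m_h$ by $H_h\delta-sy$. It is *empty with imbalance $\Delta$* if $x_{e_h}=0$ and the parallel arcs cost $13-\Delta$ and $13+\Delta$, in either order.

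**Lemma 2.** *Suppose that gadget $h$ is loaded with $\delta$, the other gadget $h'$ is empty with imbalance $\Delta$, and*

$$0<\frac{sy}{H_h}<\delta<\frac y2,\qquad \frac{sy}{H_{h'}}<\Delta<y,\qquad \delta,\Delta\le6,\qquad x_p\le7.\tag{3}$$

*After a pass of B-pass, (3) holds with the gadgets exchanged and with*

$$y'=y-\delta,\qquad \Delta'=\delta,\qquad \delta'=\frac{sy'+\Delta}{H_{h'}+1}<\Delta.$$

**Proof.** *Node $k$.* We have $x_b\le76$ and $c_q\le134$. Thus the route $(q,b)$ costs at most 210, and $(p,b)$ costs at most $7M+133$. Routes through $a$ cost at least $M(14+y)$. So the short segment ends in $b$, and the long segment uses $e_h$, $m_{h'}$ and $a$.

The least flow on the long segment is $\delta$. The slopes on the PAS sum to at most $2M+49$, and

$$(2M+49)\delta<My+294<M(14+y)-210.\tag{4}$$

Hence the operation moves $\delta$.

*Node $w$.* Arc $p$ gains flow in this pass only if it belongs to $\mathcal T_1$. In that case $c_p\le134$ at the start, so $x_p<1$. The operation at $k$ adds at most 6, and the one at $w$ cannot raise $c_p$ above $c_q$. Thus $x_p\le7$ persists.

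*Gadget $h$.* The operation at $k$ empties $e_h$ and lowers the cost of the parallel arc in $\mathcal T_2$ to $13-\delta$. At $j_h$ the long segment has no flow left. At $i_h$ the arc in $\mathcal T_2$ is now the cheaper one. Nothing moves at either node, and the gadget is empty with imbalance $\delta$.

*Gadget $h'$.* At $j_{h'}$ the long segment is $m_{h'}$. The short segment is the cheaper parallel arc followed by $e_{h'}$. The gap is $sy'+\Delta$ and the slopes sum to $H_{h'}+1$, so the Newton step is $\delta'$. This is a proper weighted mean of $sy'/H_{h'}$ and $\Delta$, whence

$$sy'/H_{h'}<\delta'<\Delta.$$

The step is not truncated, because $m_{h'}$ carries more than 14. The cheaper parallel arc now costs $13-\Delta+2\delta'<13+\Delta$. The operation at $i_{h'}$ therefore equalizes the pair, and the gadget is loaded with $\delta'$.

Finally, $\delta<y/2$ gives $\Delta'<y'$ and $\Delta<2y'$. As $H_{h'}\ge5$, we get $\delta'<3y'/6=y'/2$. The remaining inequalities in (3) are immediate. □

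### 3.3 The all-or-nothing start

**Theorem 1.** *Run B-node on $G_1(M,1)$, or B-pass on $G_2(M,1)$, from the all-or-nothing flow. Under any tie-breaking rule, the flows converge to a flow that is not a UE. The relative gap is at least $1-103/M$ after every pass and in the limit. The limiting total travel time is $\Omega(M)$ times its UE value.*

**Proof.** In $G_1$ the initial flow is 20 on $(f,m,a)$. The first pass has four operations:

- At $k$ it moves $(20M+10)/(2M+1)=10$ from $(m,a)$ to $(p,b)$.
- At $w$ it equalizes $p$ and $q$.
- At $j$, where the three routes cost 30, 26 and 24, it moves 2 from $(f,m)$ to $e$.
- At $i$ it moves 1 from $f$ to $g$.

The result is $S(4,2)$. By Lemma 1, the flow after $t$ passes is $S(2^{3-t},2^{2-t})$, which tends to $S(0,0)$.

In $G_2$ the initial flow is 12 on each $f_h$, 102 on $m_1$, and 90 on $m_2$ and $a$. Both gadgets are empty with imbalance 11. We follow three passes.

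*Pass 1.* The operation at $k$ moves $(90M+135)/(2M+3)=45$ to $(p,b)$, so $y=31$. Node $w$ is not eligible. The operations at $j_h$ and $i_h$ act as they do on the empty gadget in Lemma 2. They load gadget $h$ with $42/(H_h+1)$, which is 1 for $h=1$ and 7 for $h=2$.

*Pass 2.* Crossing the gadgets through $e_1$ and $e_2$ costs 66 and 42, against 56 and 38 for $m_1$ and $m_2$. The route through $e_1,e_2,a$ costs $45M+108$, while $(p,b)$ costs $45M+102$. The former is the longest route, and $(q,b)$ is the shortest. By the estimate (4), the operation at $k$ moves 1, so $y=30$. The operation at $w$ equalizes $p$ and $q$, leaving $x_p<1$.

Gadget 1 becomes empty with imbalance 1. In gadget 2, the parallel arc in $\mathcal T_2$ now costs 18 and the other costs 20. The corresponding routes through $e_2$ cost 37 and 39, while $m_2$ costs 38. Nothing moves at $j_2$ or $i_2$.

*Pass 3.* The longest route uses $m_1$, the parallel arc of cost 20, $e_2$ and $a$. By (4), the operation at $k$ moves 6, so $y=24$. Gadget 2 becomes empty with imbalance 5. Nothing moves at $j_2$, which both trees enter by $e_2$, or at $i_2$, where the gap is now negative. Gadget 1 is loaded with $25/42$.

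Since $24/41<25/42$ and $24/5<5$, condition (3) now holds. By Lemma 2, $y$ stays positive and shrinks by a factor of at most $40/41$ in every later pass. So $y$, $\delta$ and $\Delta$ tend to zero, and all flows other than $x_p,x_q$ converge.

These two converge as well. In each pass, either the operation at $w$ equalizes $p$ and $q$, or they were tied at the start, or the operation at $k$ closed or reversed their difference. In every case the pass ends with $|c_p-c_q|\le M\delta$.

It remains to bound the gap. In $G_1$ the total travel time is at least $Mx_a^2\ge36M$, and the weighted sum of shortest distances is at most $20\cdot57$. In $G_2$ the corresponding bounds are $196M$ and $90\cdot210+12\cdot20+12\cdot77=20064$. Both give $\mathrm{RG}\ge1-103/M$. Every destination has a route avoiding $a$ and $p$, so the UE travel time is bounded independently of $M$. □

Reconstruction does not help. Write $c^d_e=c_e+d_i-d_j$ for $e=(i,j)$, and define $c^D_e$ likewise. The rules reviewed by Zheng and Peeta (2014, Section 3.1) add the arcs with $c^d<0$, those with $c^D<0$, or those with both.

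**Corollary 1.** *Theorem 1 still holds if, after any chosen passes, the inactive arcs are deleted, the labels are recomputed, and any of these three rules is applied.*

**Proof.** In $G_1$ all arcs are active after each pass. In $G_2$ the only inactive arc is $q$ after the first pass, and the arc $e_h$ of the empty gadget after later passes. In the first case $q$ is cheaper than $p$. In the second, both routes through $e_h$ are cheaper than $m_h$, because $\Delta<y$. So the deleted arc has $c^d<0$ and $c^D<0$, and it is restored at once. □

## 4. Stability under perturbation

At $S(0,0)$, arc $e$ is unused but lies on a shortest path to $j$. This looks like a coincidence that a perturbation would destroy. However, the algorithm creates the coincidence itself, by draining $a$ just until $e$ stops being attractive. Network $G_2$ is different, since we arranged for two gadgets to reach this point together. For B-pass we therefore give a third example.

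Fix affine costs $\bar c$ and a reference flow $\bar x$. Call continuously differentiable costs $c$ *$(\eta,R)$-close* if their values and derivatives differ from those of $\bar c$ by less than $\eta$ at all flows within distance $R$ of $\bar x$. In that ball, the mean value theorem gives two estimates.

- Changing an arc flow by $\sigma$ changes its cost by $\bar c'\sigma+O(\eta|\sigma|)$.
- On a PAS with gap $\Gamma>0$ and $\sum\bar c'>0$, the Newton step is $\Gamma/\sum\bar c'+O(\eta\Gamma)$. It leaves a cost difference of $O(\eta\Gamma)$.

Each of the next two lemmas specifies some conditions and an *amplitude* $\mu>0$. We say that the conditions form a *trap* if there is a constant $C$ such that the following holds for all sufficiently small $\eta,R$ and all $(\eta,R)$-close costs. A round that starts with the conditions and with

$$\|x-\bar x\|+3C\mu<R\tag{5}$$

moves the flow a total distance of at most $C\mu$, restores the conditions, and multiplies $\mu$ by at most $2/3$. The demands may differ from those of $\bar x$.

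In a trap, (5) is also restored, so the flows converge within distance $R$ of $\bar x$. In both lemmas, arc $a$ carries flow at $\bar x$ and lies on no shortest route. For small $\eta$ and $R$ the same is true in the limit, which is then not a UE.

**Lemma 3.** *Take $G_1(M,1)$ and $\bar x=S(0,0)$. Put $\mu=x_e$ and $\gamma=c_e-c_m-\max(c_f,c_g)$. For a small constant $\kappa>0$, the conditions*

$$0<\mu/4<\gamma<3\mu/4,\qquad |c_f-c_g|<\kappa\mu,\qquad |c_p-c_q|<\kappa\mu\tag{6}$$

*form a trap for B-node.*

**Proof.** All arcs except $e$ have positive flow at $\bar x$, so only $e$ can truncate a step of size $O(\mu)$. Since $\gamma>0$, the long segment at $k$ is $(e,a)$. Its gap is bounded away from zero, so the operation moves $\mu$ and empties $e$.

The next values hold up to errors of $O((\kappa+\eta)\mu)$. The two routes through $m$ now exceed $e$ by $\mu-\gamma$ and $2\mu-\gamma$, both positive. The operations at $j$ and $i$ therefore give

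$$\mu'=\frac{2\mu-\gamma}{3},\qquad \gamma'=\frac{\mu-\mu'}2=\frac{\mu+\gamma}{6}.$$

For $\gamma/\mu\in[1/4,3/4]$, these formulas give $\mu'/\mu\in[5/12,7/12]$ and $\gamma'/\mu'\in[5/14,7/10]$. The required inequalities thus hold with a margin, which absorbs the errors when $\kappa$ and $\eta$ are small.

The operations at $i$ and $w$ leave differences of $O(\eta\mu)$. These are below $\kappa\mu'$ once $\eta$ is small relative to $\kappa$. Every step has size $O(\mu)$. □

Network $G_3$ has three distinguished arcs $\ell_h=(v_h,v_h')$, $h=1,2,3$, and the following further arcs.

- For $h=1,2$, an arc $m_h=(j_{h-1},j_h)$ and a *detour* $j_{h-1}\to v_h\to v'_h\to j_h$.
- Arcs $a=(j_2,k)$, $b=(r,k)$ and $(r',r)$, where $r=j_0$.
- For each pair $h<h'$, arcs from an origin $o_{hh'}$ to $v_h$ and $v_{h'}$, and from $v'_h$ and $v'_{h'}$ to its destination $t_{hh'}$.

The origins are processed in the order $r,r',o_{12},o_{13},o_{23}$. In $\bar x$, each sends one unit along each of two routes. Origin $r$ goes to $k$ by $(m_1,m_2,a)$ and by $b$. Origin $r'$ goes to $j_2$ by $m_1,m_2$ and by the two detours. Origin $o_{hh'}$ uses its two three-arc routes.

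At $\bar x$, each $m_h$ costs 3 and every other arc costs 1. The slope $\bar c'$ is 1 on each $\ell_h$, a constant $K$ on the first arc of each detour, and 0 elsewhere.

Let $\omega=c_{\ell_1}-c_{\ell_2}$ and $\mu=|\omega|$. Let $\gamma_h$ be the cost of detour $h$ minus $c_{m_h}$.

**Lemma 4.** *For large $K$ and small $\kappa>0$, the following conditions form a trap for B-pass on $G_3$:*

$$|\gamma_1-6\omega|<\mu,\qquad|\gamma_2+3\omega|<\mu,\qquad|c_{\ell_2}-c_{\ell_3}|<\kappa\mu,\tag{7}$$

*and origin $r$ has flow in $(0,\mu)$ on the detour with $\gamma_h>0$ and no flow on the other detour.*

**Proof.** By (7), $\gamma_1$ and $\gamma_2$ have opposite signs and $2\mu<|\gamma_h|<7\mu$. We first compute with the slopes $\bar c'$.

*Origin $r$.* The longest route to $k$ uses the detour with $\gamma_h>0$, and the shortest route is $b$. The gap is close to 6, so the operation at $k$ removes all of this origin's flow from that detour. Nothing more moves at $j_h$. The other detour $h'$ receives $|\gamma_{h'}|/(K+1)$.

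*Origin $r'$.* Its two PAS have no common arc, and its pass makes $\gamma_1=\gamma_2=0$. Since the start of the round, the flows on $\ell_1$ and $\ell_2$ have each changed by at most $7\mu/(K+1)$.

*Origins $o_{hh'}$.* Each equalizes the costs of $\ell_h$ and $\ell_{h'}$. Any other route to its destination is longer by a constant. Up to a common additive constant and errors of $O((\kappa+1/K)\mu)$, the costs of $\ell_1,\ell_2,\ell_3$ evolve as

$$(\omega,0,0)\to\left(\tfrac\omega2,\tfrac\omega2,0\right)\to\left(\tfrac\omega4,\tfrac\omega2,\tfrac\omega4\right)\to\left(\tfrac\omega4,\tfrac{3\omega}8,\tfrac{3\omega}8\right).$$

With the same errors, the round ends with

$$\omega'=-\omega/8,\qquad \gamma_1'=-3\omega/4=6\omega',\qquad \gamma_2'=3\omega/8=-3\omega'.$$

Also $c_{\ell_2}=c_{\ell_3}$ exactly.

Fix $K\ge100$ so large and $\kappa$ so small that (7) is restored with a margin and $\mu/9<\mu'<\mu/7$. Both $\gamma_h$ have changed sign. The detour just filled by $r$ is therefore the one with positive excess, and its flow from $r$ lies between $2\mu/(K+1)$ and $\mu/10$.

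For $(\eta,R)$-close costs, each computed quantity has a further error of $O(\eta\mu)$, with a constant depending on $K$. All required inequalities have margins proportional to $\mu$, so they persist for small $\eta$. Every step has size $O(\mu)$. □

**Theorem 2.**

*(a) For all costs sufficiently near those of $G_1(M,1)$ in the $C^1[0,21]$ norm, and all demands sufficiently near 20, B-node converges from the all-or-nothing flow to a flow that is not a UE.*

*(b) For each variant there are a network and a nonempty open set of BPR parameters and demands on which the variant converges, from a suitable feasible flow, to a flow that is not a UE. The network has one origin for B-node and five for B-pass. The same holds for affine costs with positive coefficients.*

**Proof.** (a) The unperturbed run has $\gamma=\mu/2$ after every pass, and it satisfies (5) and (6) after some finite number of passes. Until then, every choice of PAS and every truncation is decided by strict inequalities. The only exceptions are the ties between $f,g$ and between $p,q$, which do not affect the flow at the end of a pass. Since (1) is continuous, a slightly perturbed run reaches a nearby flow. That flow also satisfies (5) and (6), and Lemma 3 applies.

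(b) For B-pass use $G_3$. For B-node use $G_1(M,1)$, with $e$ subdivided by a new destination $z$ of demand 1. Give $(r,z)$ the cost $x$ and $(z,j)$ the constant cost 23. Lemma 3 is unchanged if $x_e$ denotes the flow on $(z,j)$ and $c_e$ the cost of both arcs.

In each network there is a feasible direction $v$ such that $\bar x+\mu v$ satisfies the trap conditions under $\bar c$ for all small $\mu>0$. In $G_1$ take the flows $S(2\mu,\mu)$. In $G_3$ let $r$ send $\mu/2$ on the first detour. Then use the two PAS of $r'$ and those of $o_{12}$ and $o_{23}$ to set

$$(\gamma_1,\gamma_2,\omega,c_{\ell_2}-c_{\ell_3})=(6\mu,-3\mu,\mu,0).$$

This linear system is solvable because $Z$ is a strictly convex quadratic on the span of those four independent directions.

Replace the zero slopes of $G_3$ by sufficiently small positive ones, and apply a large potential shift to each network. An arc with flow $\bar x_e>0$, cost $V$ and slope $L>0$ at $\bar x$ is matched to first order by

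$$V-\frac{L\bar x_e}{4}+\frac{L}{4\bar x_e^{3}}\,x^4 .$$

This is a BPR function when $V$ is large. The only arc with zero flow is $(z,j)$. It has slope zero, so any BPR function with the right free-flow time matches it.

Up to the potential shift, these costs are $(\eta,R)$-close for small $R$. For small $\mu$, the flow $\bar x+\mu v$ satisfies (5) and the trap conditions under them. All inequalities are strict. They survive small changes in the parameters and demands, with the initial flow adjusted along routes used by $\bar x$. For affine costs, use the first-order approximations themselves and leave $e$ unsubdivided. □

## 5. Thresholds and cost scaling

### 5.1 Threshold values

Implementations treat flows below a threshold $\theta$ as zero. They may also skip any PAS whose gap is below a tolerance $\tau$. In the runs of Theorem 1, the blocking flows fall below $\theta$ after $O(\log(1/\theta))$ passes, which might suggest that the jam is harmless in practice. The next result shows that it can last exponentially longer.

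**Theorem 3.** *Let $0<\theta\le1/100$ and $0\le\tau\le\theta^2/6$. With this threshold and tolerance, B-node on $G_1(300,2\theta)$ and B-pass on $G_2(300,4\theta)$ each have a feasible initial flow from which $\mathrm{RG}>1/2$ after each of the first $\lfloor1/(4\theta)\rfloor$ passes.*

**Proof.** We follow the runs without threshold or tolerance and check that neither intervenes.

In $G_1$, start from $S(4,4s/(s+1))$. Each pass lowers $y$ by at most $4s=8\theta$, so $y\ge2$ during the stated passes. Then (2) gives $\delta>4s/5>\theta$. All other arc flows are at least $11/300>\theta$. The gaps at $k$, $w$ and $j$ are at least $\delta$. By (2), the gap at $i$ is

$$\delta-\delta'>\frac{s\delta}{s+2}>\tau.$$

In $G_2$, start with $y=24$ and $c_p=c_q$, with gadget 1 loaded with $s$ and gadget 2 empty with imbalance $5s$. Condition (3) holds, and Lemma 2 gives $\delta,\Delta\le5s=20\theta$ throughout. Hence $y\ge19$ during the stated passes, and $\delta,\Delta>19s/41>\theta$. Arc $p$ loses flow only until $c_p=c_q$, so $x_p\ge53/301$. The remaining positive flows exceed 1.

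In the gadget being loaded, the gap at $j_{h'}$ exceeds $\Delta$. By (3), the gap at $i_{h'}$ is

$$2(\Delta-\delta')>\frac{2s\delta}{42}>\tau.$$

The proof of Lemma 2 remains valid if operations at $w$ are skipped.

Thus Lemmas 1 and 2 describe both runs. The estimates in the proof of Theorem 1 give $\mathrm{RG}\ge1-103/300$. □

These instances are uniformly well conditioned. Their coefficients are bounded, and every arc other than $m,m_1,m_2$ has slope at least 1. The flows on those exceptional arcs are determined by the other flows. So $Z$ is strongly convex on the feasible set, with a modulus independent of $\theta$. For the threshold $10^{-10}$ chosen by Zheng and Peeta, Theorem 3 gives $2.5\times10^9$ passes on a seven-node network.

### 5.2 Cost scaling

In a phase of ε-BA with parameter $\lambda>0$, the tree $\mathcal T_1$ is a shortest path tree for the costs $c+\lambda$, with labels $u$. The tree $\mathcal T_2$ is a shortest path tree on the active arcs for $-c+\lambda$, with labels $\pi$. Node $k$ is eligible if $u_k+\pi_k<0$. Passes are repeated until no node is eligible, and then $\lambda$ is halved.

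Zheng and Peeta note that a PAS traced from the last common node need not meet their mean-cost bound. We add one test: an operation is skipped if its current gap is less than $\lambda$. We call the result *guarded ε-BA*. The proof below uses the integrality argument of Ford and Fulkerson (1962).

**Proposition 1.** *Consider one origin and a fixed bush. Suppose the costs are affine, with rational coefficients and positive slopes, and the initial flow is rational. Then each phase of guarded ε-BA is finite and ends with $D_k-d_k\le2|N|\lambda$ at every node reached by flow.*

**Proof.** All flows stay rational. An operation that moves $\sigma$ lowers $Z$ by at least $\sigma\Gamma/2\ge\sigma\lambda/2$. An untruncated operation has $\sigma\ge\lambda/\sum_{e\in A}c'_e$, so there are finitely many of them. After the last one, all flows are multiples of $1/Q$ for some integer $Q$. Truncated operations preserve this property, so only finitely many of them move flow.

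Next, every pass with an eligible node moves flow. Let $k$ be the topologically first eligible node, and let $z$ be the last common node of its two tree paths before $k$. Then

$$0>u_k+\pi_k=u_z+\pi_z-\Gamma+\lambda(|e_s|+|e_l|),\qquad u_z+\pi_z\ge0.$$

Hence $\Gamma>\lambda$ at the start of the pass. Either flow moves before $k$ is scanned, or it moves at $k$. The phase is therefore finite.

At its end, $0\le u_k+\pi_k\le d_k-D_k+2|N|\lambda$. □

On the instances of Theorem 1, guarded ε-BA thus reaches any positive relative gap in finitely many flow operations. The corresponding variant of Algorithm B never ends a pass with a gap below $1-103/M$.

## 6. Concluding comments

Equilibration by longest and shortest paths can fail even when the bush is correct and every line search is exact. The small operations cause the failure, because they keep refilling an arc that blocks the large one. Skipping PAS with small gaps, which Zheng and Peeta introduced to save work, can therefore decide whether the equilibrium is reached at all.

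Our theorems concern the two variants of Definition 2. They do not cover other scan orders, or implementations that reverse a PAS whose gap has become negative. The five-origin example also assumes that no origin is skipped. We do not claim that this mechanism caused the stalls reported on the regional test networks. It remains open whether B-pass fails on an open set of single-origin instances, and whether Proposition 1 holds without the guard.
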